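# On the Ending Cells of RNA Velocity: An Arcsine Law for the Correlation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** RNA velocity analysis reads the ending cells from the invariant distribution of a Markov chain on the sampled cells. Li, Shi, Wu and Zhou computed the limit generator of this chain for the Gaussian-correlation scheme and suspected that the scheme can misplace these cells. We find the limit of the invariant distribution itself. We consider $n$ independent cells with exact velocities and a smooth positive density on a convex cylinder in fixed dimension $d\ge2$. We assume that the centered velocity attracts each level of total expression to one point, and that the bandwidth $h\to0$ satisfies $nh^d\ge(\log 1/h)^{20d}$. The attracting points form a curve, and a transition occurs at $h\asymp n^{-1/(d+1)}$. Above it, the invariant distribution spreads along the whole curve. At the transition, it has a Brownian potential. Below it, provided that no arc of the curve is parallel to $(1,\dots,1)$, it collapses to one random point whose location follows a time-changed arcsine law. Under the same proviso, no bandwidth in our range recovers a sink of the velocity field. The cosine scheme, in contrast, locates a strongly attracting interior sink to within $O(h)$.

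**AMS subject classifications:** 60K37, 60J10, 60F17, 92B15

**Key words:** RNA velocity, invariant distribution, continuum limit, Sinai localization, arcsine law.

## 1 Introduction

RNA velocity attaches to each sequenced cell an estimate of the time derivative of its expression profile [2, 9]. The downstream analysis turns these vectors into a Markov chain, in which a cell prefers neighbors that lie in the direction of its velocity. Cells with large invariant weight are reported as ending cells. Agreement of directions is commonly measured by the Pearson correlation, or equivalently by the cosine of centered vectors [11, Remark 4.3 and Section 4.2.2].

Li, Shi, Wu and Zhou [11] derived the continuum limits of these chains. Their cosine scheme follows the velocity field $v$, while their correlation scheme follows the projection of $v$ orthogonal to $\mathbf 1=(1,\dots,1)$. They explained the detection of ending cells through such limits, and in Remark 4.4 they speculated that the projection can spoil it. The sequel [12] studies how the bandwidth should scale with the sample size, and [18] examines the workflow empirically. To our knowledge, no limit theorem for the invariant distribution of the correlation scheme has been available.

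The limit generator cannot supply one. It conserves total expression, so it has an invariant measure on every level of that quantity. This leaves three questions:

- Which mixture of these measures does the chain select?
- Does the answer depend on the bandwidth, or on the particular sample?
- Can a good bandwidth make the correlation scheme find the true sink?

We answer them under Assumptions (A1)–(A4) of Section 2.1. These describe a full-dimensional sample from a density $q$ on a cylinder, a Gaussian kernel with at least polylogarithmically many effective neighbors, and a projected flow that attracts the level $z\in[0,1]$ to a point $\Gamma(z)$. Theorem 4.1 shows that the invariant distribution $\pi_n$ concentrates on the curve $\Gamma$. Its limit along the curve depends on $\kappa=\lim nh^{d+1}$.

1. If $\kappa=\infty$, the limit has density proportional to $e^{U(z)}$, where $U$ is an explicit functional of $q$.
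2. If $0<\kappa<\infty$, the density is proportional to $e^{U(z)+Z(z)/\sqrt\kappa}$, where $Z$ is a time-changed Brownian motion. Its clock has positive speed exactly where $\Gamma'$ is not parallel to $\mathbf 1$.
3. If $\kappa=0$ and no arc of $\Gamma$ is parallel to $\mathbf 1$, the limit is a point mass at the maximizer of $Z$.

The third case already occurs for uniformly sampled cells and the kinetics $v_l(s)=\alpha_l-\gamma_ls_l$ with unequal degradation rates (Example 4.1). The method then reports one sharply defined ending state, but its position is arcsine distributed and is created by the sampling alone. The generator limit of [11] remains valid on the sample in all three cases (Remark 4.1). Thus that limit cannot be strengthened to consistency of the ending cells, or even to a deterministic limit for them.

The mechanism is the localization discovered by Sinai [17] and Golosov [7]. Weak disorder limits of Sinai's walk appear in [16]. Brownian Gibbs weights and the arcsine position of the deepest valley are familiar in that setting; see [6] for a recent account. The closest rigorous work is that of Bolthausen and Goldsheid [3]. For a strip of fixed width with independent, identically distributed layers, they construct a potential that determines the stationary measure up to a bounded factor. In our problem the layers contain a growing number of sites, jumps are unbounded, and the environment is not stationary. We also need the stationary profile up to a factor $1+o(1)$ when $\kappa>0$. We therefore construct the potential by a different method, from the solvability condition of a local Poisson equation.

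Section 2 fixes the setting and treats the cosine scheme. Section 3 studies the chain obtained by linearizing at a point of $\Gamma$. Section 4 derives the limit of $\pi_n$, and Section 5 concludes. A sampling estimate is proved in the Appendix.

## 2 Transition rules and first estimates

### 2.1 Setting

Fix $d\ge2$ and let $e=\mathbf 1/\sqrt d$. Write $x=(y,z)$, where $z=e\cdot x$ and $y\in e^\perp\simeq\mathbb R^{d-1}$. Let $w$ be the $y$-component of $v$. We put $\hat p=p/|p|$ and $\hat0=0$. The symbol $\varphi$ denotes the standard Gaussian density in any dimension.

For cells $s_i=(y_i,z_i)$, the Gaussian-correlation scheme of [11], with $\epsilon=h^2$, is the stochastic matrix
$$p_{ij}\ \propto\ \varphi\Big(\frac{s_j-s_i}{h}\Big)\,g\big(\widehat{y_j-y_i}\cdot\hat w(s_i)\big),\qquad 1\le i,j\le n. \tag{2.1}$$
The argument of $g$ is the Pearson correlation of $s_j-s_i$ and $v(s_i)$. All entries are positive, so there is a unique invariant distribution $\pi_n$. We regard it as a random probability measure on $\mathbb R^d$.

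We make the following assumptions.

**(A1)** The cells are independent with a positive $C^2$ density $q$ on $\Omega=D\times[0,1]$, where $D\subset e^\perp$ is compact and convex with nonempty interior.

**(A2)** The field $v$ is $C^2$ on $\Omega$. There are $c>0$ and a $C^2$ map $\chi:[0,1]\to\operatorname{int}D$ such that
$$w(y,z)\cdot(y-\chi(z))\le-c|y-\chi(z)|^2\quad\text{on }\Omega .$$

**(A3)** The function $g\in C^2[-1,1]$ satisfies $g>0$ and $g'>0$.

**(A4)** The bandwidth $h=h_n$ tends to $0$, and $k:=nh^d\ge(\log 1/h)^{20d}$.

The cylinder describes cells whose total expression lies in a window, normalized to $[0,1]$ by translation and scaling. Put $\Gamma(z)=(\chi(z),z)$. By (A2), $w$ vanishes exactly on $\Gamma$, and elsewhere $\hat w\cdot\widehat{y-\chi(z)}\le-c$. Throughout, $c$ and $C$ are positive constants independent of $n$, and $n$ is large.

### 2.2 From sums to integrals

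We measure lengths in units of $h$. Set
$$X_i=s_i/h,\qquad N=\sum_i\delta_{X_i},\qquad \Omega_h=\Omega/h,\qquad L=1/h,\qquad q_h(x)=q(hx),$$
$$\ell=\log(1/h),\qquad M=\ell^2,\qquad \delta=C_0\big(\sqrt{\ell/k}+hM\big),\qquad \kappa_n=kh=nh^{d+1},$$
where $C_0$ is a large constant. By (A4),
$$M^{3d+3}(k^{-1/2}+h)\to0,\qquad \delta M^{3d+2}\to0,\qquad e^{-cM}=o(h^2). \tag{2.2}$$

Let $\mathcal S_r$ be the class of subsets of $\mathbb R^d$ defined by Boolean combinations of at most $r$ polynomial inequalities of degree at most $r$. By Lemma A.1, with probability tending to one,
$$\Big|\frac{N(A)}k-\int_{A\cap\Omega_h}q_h\Big|\le C\sqrt{\ell/k}\qquad\text{for all }A\in\mathcal S_{2d+21}\text{ with }\operatorname{diam}A\le\sqrt d. \tag{2.3}$$
All pathwise estimates for the sample chains are made on this event. For a signed measure $\nu$, define
$$\operatorname{disc}(\nu)=\sup\{|\nu(A)|:\ A\in\mathcal S_{2d+20},\ \operatorname{diam}A\le\sqrt d\}.$$

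Call a function $F$ *simple* if every set $\{F>t\}$ belongs to $\mathcal S_4$. Affine functions, Gaussians and unimodal or monotone functions of $z$ are simple. So is any continuous increasing function of $\hat a_1(x)\cdot\hat a_2(x)$, where $a_1,a_2$ are affine maps. Writing each factor as an integral of indicators gives, for a unit cube $\square$ and at most five simple factors,
$$\Big|\int_\square\prod_iF_i\,d\nu\Big|\le 32\operatorname{disc}(\nu)\prod_i\sup_\square|F_i| . \tag{2.4}$$
Only subsets of $\square$ enter this estimate.

For $u\in e^\perp$ with $|u|\le1$, let $K_u(\xi,\zeta)=\varphi(\xi)\varphi(\zeta)g(\hat\xi\cdot u)$. Multiply $g$ by a constant so that $\int K_u=1$ when $|u|=1$. Define
$$P_uF(x)=\frac{\int K_u(x'-x)F(x')\,N(dx')}{\int K_u(x'-x)\,N(dx')},$$
and define $\bar P_u$ in the same way with Lebesgue measure on $\Omega_h$ in place of $N$. The chain (2.1) is $PF(x)=P_{u(x)}F(x)$, where $u(x)=\hat w(hx)$.

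Fix $x\in\Omega_h$. On a cube at distance $r$ from $x$, the measure $N/(kq_h(x))-1_{\Omega_h}dx'$ has discrepancy at most $C\delta(1+r)$. Convexity gives $|\Omega_h\cap B(x,1)|\ge c$. Summing (2.4) over cubes shows that the denominator of $P_u$ is at least $ck$, and that for simple $F$,
$$|P_uF(x)-\bar P_uF(x)|\le C\delta\sup_{x'}|F(x')-F(x)|\,e^{-|x'-x|^2/4}. \tag{2.5}$$
Since $N(\square)\le Ck$, every exponential moment of a step of $P_u$ is uniformly bounded.

Under $\bar P_u$, the two parts $\xi$ and $\zeta$ of a step are independent. The part $\zeta$ is a standard Gaussian conditioned on $[-z,L-z]$, whatever the value of $u$.

### 2.3 Ending cells of the cosine scheme

**Lemma 2.1.** *(i) Let $O\subset\mathbb R^{d'}$ be convex with $\bar B(0,r)\subset O\subset\bar B(0,C_1r)$, or let $O=\mathbb R^{d'}$ and $r=\infty$. Let $p\in O$, and let $u$ be a unit vector with $u\cdot\hat p\le-c_1$. If $\xi$ has density proportional to $\varphi(\xi)g(\hat\xi\cdot u)1_O(p+\xi)$, then $\mathbb E\,\xi\cdot\hat p\le-c$ whenever $\min(r,|p|)\ge R$. The constants $c,R$ depend only on $d',g,c_1,C_1$.*

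*(ii) Suppose that for each $p$ a random pair $(\Delta,\zeta)$ satisfies $\mathbb Ee^{|\Delta|+|\zeta|}\le C_1$, and that $\mathbb E\Delta\cdot\hat p\le-c_1$ when $|p|\ge R$. For each sufficiently small $b>0$, and then all sufficiently small $a\ge0$,*
$$\mathbb Ee^{b|p+\Delta|+a|\zeta|}\le(1-c)e^{b|p|}+C .$$

*Proof.* (i) Let $\iota=-\hat p$ and $r_1=\min(r,|p|)$. For $\xi\cdot\iota>0$ and $|\xi|\le r_1$, put $\xi^*=\xi-2(\xi\cdot\iota)\iota$. The point $p+\xi$ lies on the segment from $p+\xi^*$ to $\xi-(\xi\cdot\iota)\iota\in O$. Hence $1_O(p+\xi)\ge1_O(p+\xi^*)$. Also $g(\hat\xi\cdot u)-g(\hat\xi^*\cdot u)\ge c\,\hat\xi\cdot\iota$. Pairing $\xi$ with $\xi^*$, we see that the unnormalized mean of $\xi\cdot\iota$ is at least
$$c\int_{\xi\cdot\iota>0,\ |\xi|\le r_1}\varphi(\xi)\frac{(\xi\cdot\iota)^2}{|\xi|}1_O(p+\xi)\,d\xi-Ce^{-r_1}.$$
By convexity, $O$ contains the ball of radius $1/C_1$ about $p+\iota$, so the integral is bounded below. The normalizing constant is at most $\max g$.

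(ii) The variable $Y=|p+\Delta|-|p|$ satisfies $|Y|\le|\Delta|$ and $Y\le\Delta\cdot\hat p+|\Delta|^2/(2|p|)$. For large $|p|$, Taylor's formula gives $\mathbb Ee^{bY+a|\zeta|}\le1-bc_1/2+C(a+b^2)$. For bounded $|p|$, the expectation in the statement is bounded. $\square$

The cosine scheme is (2.1) with $\widehat{s_j-s_i}\cdot\hat v(s_i)$ as the argument of $g$. Denote its invariant distribution by $\pi_n^{\cos}$.

**Theorem 2.1** (Ending Cells of the Gaussian-Cosine Scheme). *Assume (A1), (A3) and (A4). Let $v$ be Lipschitz, with $v(x)\cdot(x-x^*)\le-c|x-x^*|^2$ on $\Omega$ for an interior point $x^*$. There is $b>0$ such that, with probability tending to one,*
$$\int e^{b|x-x^*|/h}\,\pi_n^{\cos}(dx)\le C .$$

*Proof.* Estimate (2.5) holds for the cosine kernel with the same proof. Apply it to the coordinate functions, and use Lemma 2.1(i) with $O=(\Omega-x^*)/h$. This verifies the hypothesis of Lemma 2.1(ii) for the sample chain. Integrate the resulting inequality against $\pi_n^{\cos}$. $\square$

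## 3 The tangent chain

### 3.1 Transverse equilibrium

Fix $t\in[0,1]$, and put $\tau=\chi'(t)$ and $\mathsf J=\partial_yw(\Gamma(t))$. Differentiating $w\circ\Gamma=0$ shows that the linearization of $w$ at $\Gamma(t)$ is $\mathsf J\eta$, where $\eta=y-\tau z$. By (A2), $\mathsf J\eta\cdot\eta\le-c|\eta|^2$.

On $\mathbb R^d$ with the axis $\{\eta=0\}$ removed, define the *tangent chain* by
$$u_0(x)=\widehat{\mathsf J\eta},\qquad K(x,x')=K_{u_0(x)}(x'-x),\qquad \mathcal Pf(x)=\int K(x,x')f(x')\,dx' .$$
One step has the form
$$z'=z+\zeta,\qquad\eta'=\eta+\xi-\tau\zeta ,$$
where $\zeta$ is standard Gaussian and independent of $\xi$. In particular, $\eta$ is itself a Markov chain. All constants in this section are uniform in $t$.

**Lemma 3.1.** *For small $b>0$ and then small $a>0$, there is $\lambda>0$ with the following property. Put*
$$\omega(\eta,\bar\eta)=1_{\eta\ne\bar\eta}\big(2+\lambda e^{b|\eta|}+\lambda e^{b|\bar\eta|}\big).$$
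*Steps from $\eta$ and $\bar\eta$ can be coupled, with the same $\zeta$, so that*
$$\mathbb E\big[\omega(\eta',\bar\eta')e^{a|\zeta|}\big]\le(1-c)\,\omega(\eta,\bar\eta). \tag{3.1}$$
*The $\eta$-chain has a unique invariant density $\rho=\rho_t$. It is even, depends continuously on $t$ in $L^1$, and satisfies $\int e^{b|\eta|}\rho\le C$ and $\rho(\eta)\le Ce^{-b|\eta|}$.*

*Proof.* We follow the argument of Hairer and Mattingly [8]. Let $V=e^{b|\eta|}$ and $\bar V=e^{b|\bar\eta|}$. Lemma 2.1 gives $\mathbb EV'\le(1-c_2)V+C_2$. Couple $\eta+\xi$ and $\bar\eta+\bar\xi$ maximally, independently of $\zeta$.

If $V+\bar V\ge4C_2/c_2$, then $\mathbb E\omega'\le2+\lambda(1-c_2/2)(V+\bar V)$. Otherwise both points lie in a fixed ball, and the coupling succeeds with probability at least some $p_0>0$. With $\lambda=p_0/(2C_2)$ we then get $\mathbb E\omega'\le2-p_0+\lambda(1-c_2)(V+\bar V)$. In both cases $\mathbb E\omega'\le(1-c)\omega$. The factor $e^{a|\zeta|}$ adds at most $Ca\,\omega$, which proves (3.1).

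This contraction gives existence, uniqueness and geometric convergence, uniformly in $t$. The drift inequality gives the moment bound. The pointwise bound follows because the transition density is at most $Ce^{-|\eta'-\eta|}$. Evenness follows from uniqueness and $K(-x,-x')=K(x,x')$.

The transition density is continuous in $t$ when $\eta'\ne\eta$. By Scheffé's lemma, the law after a fixed number of steps from a fixed initial density is $L^1$-continuous in $t$. So is the uniform limit $\rho_t$ of these laws. $\square$

We fix $b\in(0,1)$ and then $a\in(0,1)$, small enough for Lemma 3.1 and for Lemma 4.1 below.

### 3.2 The Poisson equation

Let $\mathcal B$ be the space of measurable functions with finite norm
$$\|f\|=\sup_x|f(x)|e^{a|z|-b|\eta|}.$$
The functional $\Lambda f=\int f(x)\rho(\eta)\,dx$ is bounded on $\mathcal B$, and $\Lambda\mathcal P=\Lambda$. With $G$ a standard Gaussian variable, define
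$$\psi(z)=\tfrac12\big(\mathbb E|z+G|-|z|\big)=\mathbb E(G-|z|)_+,\qquad \psi_\pm(z)=\psi(z\mp\tfrac12),$$
$$\Psi=\psi_-+\psi_+,\qquad H_0(z)=\tfrac12\big(|z+\tfrac12|-|z-\tfrac12|\big).$$
The function $\psi$ is positive, has Gaussian tails, and has integral $1/2$. Thus $\Lambda\Psi=1$ and $(\mathcal P-I)H_0=\psi_--\psi_+$.

**Lemma 3.2.** *There is a linear map $\mathcal G$ on $\mathcal B$, commuting with the reflection $x\mapsto-x$, such that*
$$(\mathcal P-I)\mathcal Gf=f-(\Lambda f)\Psi,\qquad \mathcal Gf=c_fH_0+H_f,\qquad |c_f|+\|H_f\|\le C\|f\| .$$

*Proof.* Use the coordinates $(\eta,z)$, and define
$$\Pi f(z)=\int f(\eta,z)\rho(\eta)\,d\eta,\qquad \operatorname{osc}f=\sup_{z,\ \eta\ne\bar\eta}\frac{e^{a|z|}|f(\eta,z)-f(\bar\eta,z)|}{\omega(\eta,\bar\eta)} .$$
We have $\|(I-\Pi)f\|\le C\operatorname{osc}f\le C\|f\|$, and (3.1) gives $\operatorname{osc}\mathcal Pf\le(1-c)\operatorname{osc}f$. Hence $\mathcal G_1=-\sum_{i\ge0}(I-\Pi)\mathcal P^i$ is bounded on $\mathcal B$.

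Since $\mathcal P$ preserves functions of $z$, telescoping gives $(I-\Pi)(\mathcal P-I)\mathcal G_1=I-\Pi$. Therefore
$$\bar f=f-(\Lambda f)\Psi-(\mathcal P-I)\mathcal G_1f$$
depends only on $z$. It satisfies $|\bar f(z)|\le C\|f\|e^{-a|z|}$ and $\int\bar f\,dz=\Lambda\bar f=0$.

It remains to solve $\varphi*H-H=\bar f$ on the line. Let $r_0$ have Fourier transform $1/s-1/(e^s-1)$, where $s=\vartheta^2/2$ and $\vartheta$ is the frequency. This transform is analytic and $O((1+|\vartheta|)^{-2})$ for $|\operatorname{Im}\vartheta|\le1$. So $r_0$ is even and $|r_0(z)|\le Ce^{-|z|}$. The transform of $2\psi$ is $(1-e^{-s})/s$, which gives $2\psi+\varphi*r_0-r_0=\varphi$. Consequently
$$H=|\cdot|*\bar f-\bar f+r_0*\bar f$$
is a solution. Because $\int\bar f=0$, the first term equals $\mp\int z'\bar f(z')dz'+O(\|f\|e^{-a|z|})$ for $\pm z\ge0$. Set $\mathcal Gf=\mathcal G_1f+H$. Every operation used commutes with the reflection. $\square$

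### 3.3 Response to the sampling measure

Let $\mu=dx+\nu$ be a nonnegative measure that does not charge the axis. Define
$$d_\mu(x)=\int K(x,x')\mu(dx'),\qquad \mathcal P_\mu f(x)=\frac1{d_\mu(x)}\int K(x,x')f(x')\mu(dx'),$$
$$S(x')=\int\rho(\eta)K(x,x')\big(H_0(z')-\mathcal PH_0(z)\big)\,dx .$$

**Lemma 3.3.** *Let $\nu$ have compact support and $\operatorname{disc}(\nu)\le\delta$. There are a number $\theta(\nu)=O(\delta)$ and a function $H=c_*H_0+H_1$, with $|c_*-1|+\|H_1\|\le C\delta$, such that*
$$(\mathcal P_\mu-I)H=(1+\theta)\psi_--(1-\theta)\psi_+ . \tag{3.2}$$
*For a bounded kernel $S^{(2)}$ independent of $\nu$,*
$$\theta(\nu)=\int S\,d\nu+\iint S^{(2)}d\nu\,d\nu+O(\delta^2). \tag{3.3}$$
*Both $\theta(\nu)$ and $\int S\,d\nu$ change sign when $\nu$ is reflected through the origin.*

*Proof.* The perturbation $\mathcal E=\mathcal P_\mu-\mathcal P$ need not be small in norm, but its square is. This device comes from collectively compact approximation, which was applied to graph Laplacians in [14]. We have
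$$\mathcal E=d_\mu^{-1}\mathcal E_1,\qquad \mathcal E_1f(x)=\int K(x,x')\big(f(x')-\mathcal Pf(x)\big)\nu(dx').$$
Since $|\nu|(\square)\le3$, the operator $\mathcal E_1$ is bounded on $\mathcal B$. By (2.4), $d_\mu=1+O(\delta)$, and
$$\|\mathcal E-\mathcal E_1\|+\|\mathcal E_1H_0\|+\|\mathcal E_1\psi_\pm\|\le C\delta .$$
Here we used that $H_0(z')\ne H_0(z)$ forces $|z'-z|\ge\max(|z|,|z'|)-\frac12$.

As a function of $x'$, the product $K(x,x')K(x',x'')$ has four simple factors. Hence (2.4) gives
$$|\mathcal E[K(\cdot,x'')](x)|\le C\delta e^{-|x-x''|^2/8}.$$
Integrate against $f(x'')dx''$ or $f(x'')\mu(dx'')$, and use $d_\mu=1+O(\delta)$. This yields $\|\mathcal E\mathcal P\|+\|\mathcal E\mathcal P_\mu\|\le C\delta$, so $\|\mathcal E^2\|\le C\delta$.

By Lemma 3.2,
$$\mathcal Gf=c_f(H_0+\psi_--\psi_+)+\mathcal PH_f-f+(\Lambda f)\Psi .$$
Thus $\|\mathcal E\mathcal G+\mathcal E\|\le C\delta$ and $\|(\mathcal E\mathcal G)^2\|\le C\delta$. It follows that $I+\mathcal E\mathcal G$ is invertible on $\mathcal B$, with inverse $I+\mathcal E_1+O(\delta)$. Define
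$$f=-(I+\mathcal E\mathcal G)^{-1}\mathcal EH_0,\qquad H=H_0+\mathcal Gf,\qquad\theta=-\Lambda f .$$
Then $\|f\|\le C\delta$, and
$$(\mathcal P_\mu-I)H=\psi_--\psi_++\theta\Psi+(f+\mathcal EH_0+\mathcal E\mathcal Gf).$$
The last bracket vanishes, which proves (3.2).

The expansion of the inverse gives $\theta=\Lambda\mathcal E_1H_0+\Lambda\mathcal E_1^2H_0+O(\delta^2)$. The first term is $\int S\,d\nu$. For the second, write $\mathcal E_1H_0=\int f_{x''}\,\nu(dx'')$, where
$$f_{x''}(x)=K(x,x'')\big(H_0(z'')-\mathcal PH_0(z)\big),\qquad\|f_{x''}\|\le C .$$
Then (3.3) holds with
$$S^{(2)}(x',x'')=\int\rho(\eta)K(x,x')\big(f_{x''}(x')-\mathcal Pf_{x''}(x)\big)dx,$$
which is bounded because $\rho\le Ce^{-b|\eta|}$.

Reflecting $\nu$ conjugates $\mathcal E$ and $\mathcal E_1$ by the reflection. The reflection commutes with $\mathcal G$, preserves $\Lambda$, and sends $H_0$ to $-H_0$. This proves the last assertion. $\square$

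**Lemma 3.4.** *The function $S=S_t$ satisfies $|S(x)|\le Ce^{-c|x|}$ and depends continuously on $t$ in $L^2$. Moreover,*
$$\int yS\,dx=0,\qquad\int zS\,dx=1,\qquad\sum_{i\in\mathbb Z}S\big(x-i(\tau,1)\big)=\partial_\tau\rho(\eta), \tag{3.4}$$
*where $\partial_\tau$ is the derivative along the vector $\tau$. The function*
$$\sigma^2(t):=\int(\partial_\tau\rho_t)^2\,d\eta=\sum_{i\in\mathbb Z}\int S(x)S\big(x-i(\tau,1)\big)\,dx \tag{3.5}$$
*is continuous, and it is positive exactly when $\chi'(t)\ne0$.*

*Proof.* The decay of $S$ follows from that of $\rho$ and from the observation on $H_0(z')-H_0(z)$ in the previous proof. Continuity follows from Lemma 3.1 and dominated convergence.

For linear $F$, we have $\int SF=\int\rho(\eta)\operatorname{Cov}_x\big(H_0(z'),F(x')\big)dx$, where the covariance is taken over one step from $x$. For $F=y$ it vanishes, by independence of $\xi$ and $\zeta$. For $F=z$ it equals $\mathbb EH_0'(z+\zeta)$, whose integral over $z$ is $1$.

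Translation by $(\tau,1)$ preserves $\eta$ and $K$. The functions $\sum_{|i|\le r}H_0(z-i)$ are $1$-Lipschitz and converge to $z$. So the sum in (3.4), evaluated at $x'$, equals
$$\int\rho(\eta)K(x,x')(z'-z)\,dx=\int\tilde\rho(\eta'+\tau\zeta)\,\zeta\varphi(\zeta)\,d\zeta, \tag{3.6}$$
where $\tilde\rho$ is the bounded density of $\eta+\xi$ in equilibrium. Invariance gives $\rho(\eta'+s\tau)=\int\tilde\rho(\eta'+\tau\zeta)\varphi(\zeta-s)d\zeta$. The derivative of this expression at $s=0$ is (3.6).

The right side of (3.5) is therefore $\int S\,\partial_\tau\rho\,dx$. Cut this integral into unit slabs in $z$ and use (3.4) again to obtain the left side. The series converges uniformly in $t$, so $\sigma^2$ is continuous. Finally, (3.6) gives $\int\eta\,\partial_\tau\rho\,d\eta=\mathbb E[\zeta\eta']=-\tau$. Hence $\partial_\tau\rho$ vanishes only when $\tau=0$. $\square$

## 4 Ending cells of the correlation scheme

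Let $\pi$ be the invariant distribution in the rescaled coordinates, with weights $\pi_i$. Put $\chi_h(z)=\chi(hz)/h$ and $\eta_h(x)=y-\chi_h(z)$. We study the profile
$$m(t)=\int\psi(z-t)\,\pi(dx).$$
The function $2m$ is a probability density, namely the $z$-marginal of $\pi$ smoothed by $2\psi$.

### 4.1 A priori bounds

When $\kappa_n\to0$, the profile can vary by exponentially large factors. We therefore bound every error by its local value. Define
$$W_t(x)=\exp\big(2b|\eta_h(x)|-a|z-t|/2\big).$$

**Lemma 4.1.** *For all $t\in[0,L]$ and all $i$,*
$$\pi(e^{2b|\eta_h|})\le C,\qquad \pi(W_t)\le Cm(t),\qquad \pi_iW_t(X_i)\le Cm(t)/k .$$

*Proof.* We first flatten the curve near the ends of the cylinder. For a large constant $R$, let $f(z)=z$ on $[R,L-R]$ and $f(z)=(z^2+R^2)/(2R)$ on $[0,R]$, with the symmetric definition near $L$. Put $\bar\chi=\chi_h\circ f$ and $z_\partial=\min(z,L-z)$. Then
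$$|\bar\chi-\chi_h|\le CR,\qquad|\bar\chi'|\le C\min(1,z_\partial/R),\qquad\operatorname{Lip}\bar\chi'\le C/R .$$
By (2.5), a step of $P$ satisfies $|\mathbb E\zeta|\le Ce^{-z_\partial}+C\delta$. Hence
$$|\mathbb E\bar\chi(z+\zeta)-\bar\chi(z)|\le C/R+C\delta .$$

Lemma 2.1(i) with $O=D/h-\chi_h(z)$, together with (2.5), gives $\mathbb E\xi\cdot\hat\eta_h\le-c$ for large $|\eta_h|$. Let $p=y-\bar\chi(z)$. If $|p|\ge R^2$, then $|\hat p-\hat\eta_h|\le C/R$. So for large $R$, the increment of $p$ satisfies the hypothesis of Lemma 2.1(ii). With $V=e^{2b|p|}$, we obtain
$$P(VF)\le(1-c)VF+CF$$
both for $F=1$ and for $F=e^{-a|z-t|/2}$. Integration against $\pi$ gives the first assertion, and also $\pi(W_t)\le C\pi(e^{-a|z-t|/2})$.

Now let $F=e^{-a|z-t|/2}$. If $z\le t-R'$, then
$$\frac{\bar P_uF(x)}{F(x)}\ge\big(1-2\mathbb P(G>R')\big)\,\mathbb E\big[e^{aG/2}\mid G\le R'\big],$$
because truncating a Gaussian from below makes it stochastically larger. The right side tends to $e^{a^2/8}>1$ as $R'\to\infty$. The case $z\ge t+R'$ is symmetric. By (2.5), for a fixed large $R'$ we have $PF\ge(1+c)F$ when $|z-t|\ge R'$. Since $\pi(PF-F)=0$,
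$$\pi(F)\le C\pi(|z-t|\le R')\le Cm(t).$$
This proves the second assertion.

Finally, $p_{li}\le Ck^{-1}\varphi(X_i-X_l)$ and $\log W_t$ is Lipschitz. Hence $\pi_iW_t(X_i)=\sum_l\pi_lp_{li}W_t(X_i)\le C\pi(W_t)/k$. $\square$

**Lemma 4.2.** *Let $0\le t\le t'\le L$ and $t'-t\le1$. If $t'\le L-M$, then $m(t)\le(1+C\delta)m(t')$. If $t\ge M$, then $m(t')\le(1+C\delta)m(t)$.*

*Proof.* Suppose $t'\le L-M$. The function $F(z)=\frac12(|z-t|-|z-t'|)$ is nondecreasing. The variable $Y=F(z+G)-F(z)$ has mean $\psi(z-t)-\psi(z-t')$, and $\|Y\|_2\le Ce^{-2|z-t|}$. Removing the lower truncation gives
$$\bar P_uF-F\ \ge\ \mathbb E[Y\mid G\le L-z]\ \ge\ \mathbb EY-2\|Y\|_2\,\mathbb P(G>L-z)^{1/2}\ \ge\ \mathbb EY-Ce^{-M}e^{-|z-t|}.$$
By (2.5), $PF-F\ge\mathbb EY-C\delta e^{-|z-t|}$. Integrating and using Lemma 4.1, we get $0\ge m(t)-m(t')-C\delta m(t)$. The second assertion follows by symmetry. $\square$

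### 4.2 A recursion for the profile

Let $j_0=\lceil2M\rceil$ and $j_1=\lfloor L-2M\rfloor$. For integers $j_0\le j<j_1$, define
$$o_j=\big(\chi_h(j+\tfrac12),\,j+\tfrac12\big),\qquad Q_j=B(o_j,M)\subset\Omega_h,$$
$$k_j=kq_h(o_j),\qquad \nu_j=1_{Q_j}\big(N/k_j-dx\big).$$
We apply Section 3 with $t=h(j+\frac12)$ and with the origin at $o_j$. Almost surely no cell lies on the axis. By (2.3) and the choice of $C_0$, we have $\operatorname{disc}(\nu_j)\le\delta$. Put
$$\theta_j=\theta(\nu_j),\qquad Y_j=\frac1k\sum_{X_i\in Q_j}|u(X_i)-u_0(X_i)| .$$
Taylor's formula gives $|u-u_0|\le C\min(1,hM^2/|\eta|)$ on $Q_j$. Hence
$$\mathbb EY_j\le ChM^{d+3}. \tag{4.1}$$
On the event (2.3) we also have $\delta Y_j\le C\delta M^d=o(1)$.

**Proposition 4.1.** *Uniformly for $j_0\le j<j_1$,*
$$\log\frac{m(j+1)}{m(j)}=\log\frac{1+\theta_j}{1-\theta_j}+O(h^2+\delta Y_j).$$

*Proof.* Take $H=c_*H_0+H_1$ from Lemma 3.3 with $\mu=dx+\nu_j$, and put $\tilde H=c_*H_0+1_{Q_j}H_1$. On $Q_j$ we have $|\eta-\eta_h|\le ChM^2\le1$. Therefore
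$$|1_{Q_j}H_1|\le C\delta e^{b|\eta_h|-a|z|}. \tag{4.2}$$
We claim that at every sample point,
$$\big|(P-I)\tilde H-(1+\theta_j)\psi_-+(1-\theta_j)\psi_+\big|\le C\big(h^2+\delta|u-u_0|1_{Q_j}\big)W_j . \tag{4.3}$$

*Case 1: $|x|>M/2$.* By (4.2), the left side is at most $Ce^{b|\eta_h|-a|z|}$. This is at most $Ce^{-cM}W_j$, because $|\eta_h|+|z|\ge c|x|$.

*Case 2: $|x|\le M/2$.* The quotients defining $P_{u_0(x)}\tilde H(x)$ and $\mathcal P_\mu H(x)$ differ only through points outside $Q_j$. These lie at distance at least $M/2$ from $x$, and $H$ grows at most exponentially. So the quotients differ by at most $Ce^{-cM^2}\le h^2W_j(x)$. In view of (3.2), it suffices to show that $|\nabla_uP_u\tilde H(x)|\le C\delta W_j(x)$ for $|u|\le1$.

With the kernels evaluated at $x'-x$,
$$\nabla_uP_uF(x)=\frac{\int\nabla_uK_u\,(F-F(x))\,dN}{\int K_u\,dN}-\frac{\int K_u\,(F-F(x))\,dN\ \int\nabla_uK_u\,dN}{\big(\int K_u\,dN\big)^2}.$$
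For $F=1_{Q_j}H_1$, the required bound follows from (4.2). For $F=H_0$, note that $\nabla_uK_u=\varphi(\xi)\varphi(\zeta)g'(\hat\xi\cdot u)\hat\xi$, and that $g'$ is a difference of continuous increasing functions. By (2.4), replacing $N$ by Lebesgue measure on $\Omega_h$ changes the expression by $O(\delta e^{-|z|})$. After the replacement it equals $\nabla_u\bar P_uH_0$, which is zero because the law of $\zeta$ does not depend on $u$. This proves (4.3).

Integrate (4.3) against $\pi$, and use the last two bounds of Lemma 4.1. We obtain
$$|(1+\theta_j)m(j)-(1-\theta_j)m(j+1)|\le C(h^2+\delta Y_j)\,m(j),$$
and the proposition follows. $\square$

### 4.3 Summing the recursion

Define
$$U(z)=2\int_0^z(e\cdot\nabla\log q)(\Gamma(t))\,dt,\qquad T(z)=4\int_0^z\frac{\sigma^2(t)}{q(\Gamma(t))}\,dt, \tag{4.4}$$
with $\sigma^2$ given by (3.5). Let $Z(z)=\mathsf B_{T(z)}$, where $\mathsf B$ is a standard Brownian motion.

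**Proposition 4.2.** *There are random functions $Z_n$, converging in law to $Z$ in $C[0,1]$, such that*
$$\log\frac{m(z/h)}{m(j_0)}=U(z)+\kappa_n^{-1/2}Z_n(z)+o_{\mathbb P}\big(1+\kappa_n^{-1/2}\big) \tag{4.5}$$
*uniformly on $[hj_0,hj_1]$. With $\le$ in place of equality, this holds uniformly on $[0,1]$.*

*Proof.* Let $S_j$ be the function $S$ belonging to $o_j$. Define
$$A_j=\int S_j(x-o_j)\,\nu_j(dx),\qquad \mathcal R_j=\Big(\log\frac{1+\theta_j}{1-\theta_j}-2A_j\Big)1_{\{\operatorname{disc}(\nu_j)\le\delta\}} .$$
These variables depend only on the cells in $\bigcup_jQ_j$. A cell falls in this set with probability $p\le C(hM)^{d-1}\to0$. The total variation distance between $\operatorname{Bin}(n,p)$ and $\operatorname{Poi}(np)$ is at most $p$ [1]. In Steps 1 and 2 we may therefore take $N$ to be a Poisson process of intensity $kq_h$. Write $\tilde N=N-\mathbb EN$. The Poisson moment and likelihood formulas used below are standard; see [10, 13].

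*Step 1: The linear terms.* Expanding $q$ and using (3.4), we find
$$\mathbb EA_j=h\,(e\cdot\nabla\log q)(ho_j)+O(h^2).$$
Hence $2\sum_{j_0\le i<j}\mathbb EA_i=U(hj)+o(1)$ uniformly in $j$. Put
$$Z_n(hj)=2\sqrt{\kappa_n}\sum_{j_0\le i<j}(A_i-\mathbb EA_i),\qquad j_0\le j\le j_1 .$$
Interpolate linearly, and extend by constants to $[0,1]$.

By Lemma 3.4, $k|\operatorname{Cov}(A_j,A_{j+i})|\le Ce^{-c|i|}$. If $hj\to t$ and $i$ is fixed, then $o_{j+i}-o_j\to i(\tau,1)$, and
$$k\operatorname{Cov}(A_j,A_{j+i})\to\frac1{q(\Gamma(t))}\int S_t(x)S_t\big(x-i(\tau,1)\big)dx .$$
Dominated convergence and (3.5) give $\operatorname{Cov}(Z_n(z),Z_n(z'))\to T(\min(z,z'))$.

An increment of $Z_n$ over $r$ indices has the form $\int F\,d\tilde N$, with $|F|\le C\sqrt{h/k}$ and variance at most $Chr$. Its cumulant of order $i\ge3$ is $\int F^ikq_h=O((h/k)^{(i-2)/2}hr)$. The same bound applies to linear combinations of increments, so the finite-dimensional limits are Gaussian. The fourth moment of the increment is at most $C(hr)^2$, which gives tightness. Thus $Z_n$ converges in law to $Z$.

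*Step 2: The remainders.* Write $\nu_j=1_{Q_j}\tilde N/k_j+\bar\nu_j$, where $\bar\nu_j$ is deterministic with total variation at most $ChM^{d+1}$. The integral $\iint_{Q_j^2}S^{(2)}d\tilde Nd\tilde N$ is the sum of a double Wiener–Itô integral and the diagonal term $\int_{Q_j}S^{(2)}(x,x)\,dN$. Each has $L^2$ norm at most $CkM^d$. The terms involving $\bar\nu_j$ contribute at most $ChM^{d+1}(M^d/k)^{1/2}+Ch^2M^{2d+2}$ in $L^2$. By (3.3),
$$\|\mathcal R_j\|_2\le CM^{2d+2}(k^{-1}+h^2). \tag{4.6}$$

Summing this bound directly would not suffice when $\kappa_n\to0$, so we use symmetry. Compare $N$ on $Q_j$ with the Poisson process of constant intensity $k_j$. Estimate (4.6) holds for that process too. It is invariant under reflection about $o_j$, so under it $\mathcal R_j$ has mean zero by Lemma 3.3.

The densities $f_1,f_0$ of the two Poisson laws satisfy
$$\|\sqrt{f_1}-\sqrt{f_0}\|_2^2=2-2\exp\Big(-\frac12\int_{Q_j}\big(\sqrt{kq_h}-\sqrt{k_j}\big)^2\Big)\le C\min(1,kh^2M^{d+2}).$$
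Apply the Cauchy–Schwarz inequality to $\mathbb E\mathcal R_j=\int\mathcal R_j(\sqrt{f_1}+\sqrt{f_0})(\sqrt{f_1}-\sqrt{f_0})$, and sum over $j$. By (2.2),
$$\sum_j|\mathbb E\mathcal R_j|\le CM^{3d+3}(k^{-1/2}+h)\to0 .$$

The balls $Q_j$ and $Q_{j'}$ are disjoint when $|j-j'|>2M$. Split the indices into at most $3M$ classes of independent variables, and apply Doob's inequality to each class. This gives
$$\Big\|\max_j\Big|\sum_{i<j}(\mathcal R_i-\mathbb E\mathcal R_i)\Big|\Big\|_2\le CM^{2d+3}h^{-1/2}(k^{-1}+h^2)=o\big(1+\kappa_n^{-1/2}\big).$$

*Step 3: Conclusion.* Return to the original sample. By (4.1), $\mathbb E\sum_j(h^2+\delta Y_j)\le h+C\delta M^{d+3}\to0$. Summing Proposition 4.1 proves (4.5) at the points $z=hj$. Lemma 4.2 and the tightness of $Z_n$ extend it between these points. Lemma 4.2 also gives the upper bound on the two end intervals, because $(1+C\delta)^{3M}\to1$. $\square$

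### 4.4 Continuum limit of the invariant distribution

We return to the original coordinates. Convergence of random measures refers to the weak topology on $\Omega$.

**Theorem 4.1** (Ending Cells of the Gaussian-Correlation Scheme). *Assume (A1)–(A4), and let $U,T,Z$ be as in Section 4.3.*

*(i) With probability tending to one, $\int e^{2b|y-\chi(z)|/h}\,d\pi_n\le C$.*

*(ii) If $nh^{d+1}\to\kappa\in(0,\infty]$, then $\pi_n$ converges in law to the image under $\Gamma$ of the measure*
$$\frac{\exp\big(U(z)+\kappa^{-1/2}Z(z)\big)\,dz}{\int_0^1\exp\big(U(t)+\kappa^{-1/2}Z(t)\big)\,dt}\qquad\text{on }[0,1].$$
*For $\kappa=\infty$ the limit is deterministic.*

*(iii) Suppose that $nh^{d+1}\to0$ and that $\chi$ is constant on no interval. Then $\pi_n$ converges in law to the point mass at $\Gamma(z^*)$, where $z^*=\arg\max Z$ has the distribution*
$$\mathbb P(z^*\le z)=\frac2\pi\arcsin\sqrt{\frac{T(z)}{T(1)}} .$$
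*For each fixed $\lambda\in(0,1]$, the set of cells whose weight is at least $\lambda$ times the largest weight converges to $\{\Gamma(z^*)\}$ in Hausdorff distance, jointly in law with $\pi_n$.*

*Proof.* Part (i) is contained in Lemma 4.1. It reduces the convergence of $\pi_n$ to that of its $z$-marginal.

The measure $2h^{-1}m(z/h)\,dz$ is this marginal smoothed on the scale $h$, so the two have the same limits. Its mass outside $[0,1]$ is at most $C(m(0)+m(L))$, by Lemma 4.1 and the decay of $\psi$. Lemma 4.2 gives $m(0)\le2m(t)$ for $0\le t\le M$. Since $\int m=1/2$, we get $m(0)\le1/M$, and likewise $m(L)\le1/M$. It therefore suffices to study the density proportional to $m(z/h)$ on $[0,1]$.

In case (ii), the error in (4.5) is $o_{\mathbb P}(1)$, and the two end intervals have length $O(hM)\to0$. The continuous mapping theorem gives the result.

In case (iii), Lemma 3.4 shows that $T$ is strictly increasing. Brownian motion on $[0,1]$ has an almost surely unique maximizer, which has the arcsine law [15]. This gives the uniqueness and the law of $z^*$.

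Pass to a Skorokhod representation. By Proposition 4.2, $\sqrt{\kappa_n}\log\big(m(z/h)/m(j_0)\big)$ converges to $Z$ locally uniformly on $(0,1)$, and is at most $Z+o(1)$ uniformly on $[0,1]$. The mass outside any neighborhood of $z^*$ is then $O(e^{-c/\sqrt{\kappa_n}})$, with constants depending on the path and the neighborhood. This proves the convergence of $\pi_n$.

For the last assertion, use rescaled coordinates. Outside the ball of radius $R$ about $(\chi_h(t),t)$, we have $\psi(z-t)\le Ce^{-cR}W_t$. By Lemma 4.1, for a fixed large $R$ this ball has mass at least $cm(t)$. It contains at most $Ck$ cells, so
$$\max_i\pi_i\ge\frac ck\max_{t\in[0,L]}m(t).$$
Lemma 4.1 also bounds the weight of a cell at $x=(y,z)$ by $Ck^{-1}e^{-2b|\eta_h(x)|}m(z)$. Every selected cell therefore has $|\eta_h|\le C_\lambda$ and $m(z)\ge c\lambda\max m$. These two conditions force $hx\to\Gamma(z^*)$, uniformly over the selected cells. $\square$

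**Corollary 4.1.** *Assume (A1)–(A3), and let $\chi$ be constant on no interval. For every bandwidth sequence satisfying (A4), every point $x^*$ and every sequence $r_n\to0$,*
$$\pi_n\big(B(x^*,r_n)\big)\to0\quad\text{in probability}.$$

*Proof.* Every subsequence has a further subsequence along which $\kappa_n$ converges in $[0,\infty]$. Along it, Theorem 4.1 shows that $\mathbb E\pi_n$ converges weakly to a measure without atoms. Hence $\mathbb E\pi_n(B(x^*,r_n))\to0$. $\square$

**Example 4.1.** In the on stage of the kinetic model of [11], with unspliced mRNA at its steady level, the velocity is $v_l(s)=\alpha_l-\gamma_ls_l$. Its global sink is $s^*=(\alpha_l/\gamma_l)_l$. Suppose that the rates $\gamma_l>0$ are not all equal.

The curve $\Gamma$ is the line through $s^*$ with direction $(1/\gamma_l)_l$, so $\chi'$ is a nonzero constant. Sample uniformly from a cylinder whose window is centered at $s^*$ and whose cross-section contains $\chi([0,1])$ in its interior. Then (A2) holds with $c=\min_l\gamma_l$, the potential $U$ vanishes, and $T$ is linear.

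Take $h=n^{-\vartheta}$. The correlation scheme has the following limits.

| Bandwidth exponent | Limit of $\pi_n$ on the segment $\Gamma$ |
|---|---|
| $0<\vartheta<\frac1{d+1}$ | uniform distribution |
| $\vartheta=\frac1{d+1}$ | density proportional to $e^{Z(z)}$ |
| $\frac1{d+1}<\vartheta<\frac1d$ | point mass at a random level with density $\frac1{\pi\sqrt{z(1-z)}}$ |

In the last row, the true sink lies at $z=1/2$, where the arcsine density is smallest. By Theorem 2.1, the cosine scheme on the same data concentrates within $O(h)$ of $s^*$ in all three rows.

**Remark 4.1.** Apply (2.5) to the coordinate functions. For $f\in C^2$, uniformly over cells at a fixed distance from $\partial\Omega$,
$$h^{-1}\Big(\sum_jp_{ij}f(s_j)-f(s_i)\Big)=c_g\,\hat w(s_i)\cdot\nabla f(s_i)+O(\delta),$$
where $c_g>0$ is a constant. This is the limit in [11, Theorem 4.2], and it holds throughout (A4). The transition at $nh^{d+1}\asymp1$ is therefore invisible in the limit generator.

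## 5 Conclusion

We have determined the limit of the invariant distribution of the Gaussian-correlation scheme when the projected flow has one attracting curve in a cylindrical sample. Centering removes the restoring force along $\mathbf 1$. The position along the curve is then governed by two weaker effects. The sampling density contributes a potential of order one. The discreteness of the sample contributes a Brownian potential of order $(nh^{d+1})^{-1/2}$ wherever the curve is tilted against $\mathbf 1$. When the second effect dominates, the method returns a sharp ending state that an independent sample will not reproduce, even with exact velocities.

The proofs use a full-dimensional sample, a fixed dimension, and the product structure of the Gaussian kernel on a cylinder. They do not cover kNN kernels, data on a lower-dimensional manifold, or the backward chain used for root cells. The regime $nh^{d+1}\to0$ also remains open when $\Gamma$ is parallel to $\mathbf 1$, since the variance (3.5) then vanishes.

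## Appendix: The discrepancy estimate

**Lemma A.1.** *Under (A1) and (A4), the event (2.3) has probability $1-O(h)$ for a suitable constant $C$.*

*Proof.* Each class $\mathcal S_r$ has finite VC dimension, since its sets are bounded Boolean combinations of positivity sets from a finite-dimensional space of functions. For such a class and $n'$ independent points, the expected supremum of the centered counts is at most $C\sqrt{n'}$. By the bounded differences inequality, the supremum exceeds its mean by $s$ with probability at most $e^{-2s^2/n'}$. See [4, 5] for these facts.

Fix a lattice unit cube $\square$ that meets $\Omega_h$ in positive volume. The count $N(\square)$ is binomial with mean at most $Ck$. Since $k\ge\ell$, Bernstein's inequality gives $|N(\square)-\mathbb EN(\square)|\le C\sqrt{k\ell}$ outside an event of probability $h^{d+1}$.

Given $N(\square)$, the points in the cube are independent with density proportional to $q_h$. The two facts above then give
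$$\sup_{A\in\mathcal S_{2d+21}}|N(A\cap\square)-\mathbb EN(A\cap\square)|\le C\sqrt{k\ell}$$
outside an event of total probability $2h^{d+1}$. There are $O(h^{-d})$ such cubes, and a set of diameter at most $\sqrt d$ meets a bounded number of them. A union bound completes the proof. $\square$
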